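\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ru}{\overline{\mathcal R}}
\newcommand{\Rl}{\underline{\mathcal R}}

\begin{document}

\title{\textbf{Minimax Regret of Shrinkage Estimation When Only the Diagonal of the Covariance Matrix Is Known}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

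\begin{abstract}
We consider $n$ independent $p$-variate observations whose covariance matrices are specified only on the diagonal. We ask how closely an estimator can approach the best rule that shrinks each observation, with its own weight, toward a common location. Suppose that the observations are normal with unit variances and that each mean has squared norm at most $Bp$, for a sufficiently large constant $B$. Suppose also that known groups of $m$ observations share an unknown correlation matrix whose mean squared entry is at most $\kappa\in[2/p,1]$. We prove that the minimax regret has exact order $n^{-1}+\kappa+(\kappa/m)^{1/2}$, with no relation required between $n$ and $p$. The last term is absent if the matrices are known. Its lower bound comes from a signed prior, constructed from a duality for random matrices. The estimator of Siapoutis, Richards, and Sriperumbudur attains this order when $m=1$. No estimator of that form achieves a better order with larger groups, but an explicit correction attains the optimal order for every $m$. For the diagonal Poisson, gamma, multinomial, and negative multinomial families with means in a compact interval, we give upper and lower bounds, of different orders, in terms of the average absolute covariance. For the gamma family simulated by those authors, the oracle is uniformly attainable over such an interval if and only if its upper endpoint is at most the shape parameter.
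\end{abstract}

\section{Introduction}

Since \citet{stein} and \citet{js}, it has been known that shrinkage improves the estimation of a multivariate normal mean. For correlated coordinates the improvement depends on the spectrum of the covariance matrix \citep{bock}, and a known covariance matrix can be used to choose the direction of shrinkage \citep{tan}. Extensions beyond the normal distribution are given by \citet{fathi}. \citet{xkb12,xkb16} tuned ordered shrinkage weights by minimizing an unbiased estimator of risk, and \citet{ghosh} obtained fast rates for tuning of this kind.

\citet{srs}, henceforth SRS, applied this method to the diagonal multivariate natural exponential families of \citet{barlev}. They observe independent vectors $Y_1,\ldots,Y_n\in\bR^p$ and estimate the $i$th mean by $(1-b_i)Y_i+b_i\mu$. The risk of this rule involves only the diagonals of the covariance matrices, so $b$ and $\mu$ can be tuned without knowing any correlation. For the normal family, SRS state a bound $O(n^{-1/2}+n^{-1/4}p^{3/4}\log n)$ on the excess loss over any other choice of $(b,\mu)$.

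In this paper, we determine how small this excess, the regret, can be made. For normal observations with unit variances and means of squared norm at most $Bp$, with $B$ a large constant, the minimax regret has order
\begin{equation}\label{rate}
\frac1n+\kappa+\sqrt{\frac{\kappa}{m}}.
\end{equation}
Here $\kappa\in[2/p,1]$ bounds the mean squared entry of each correlation matrix, and each matrix is shared by a known group of $m$ observations. The case $m=1$ is the normal case of the general model of SRS, in which each observation has its own distribution. The case $m=n$ is that of a single exponential family. The first two terms of \eqref{rate} come from standard priors. The third term, our main finding, is the cost of not knowing the correlations. For example, let $\kappa=2/p$ and $n\ge p$. The regret then has order $1/p$ if the correlations are known, and order $(mp)^{-1/2}$ if they are unknown and $m\le p$.

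Further, the estimator of SRS has worst-case regret of order $n^{-1}+\sqrt\kappa$ for every $m$, and no other data-dependent choice of $(b,\mu)$ improves that order. To attain \eqref{rate}, we add a cubic function of the residuals. This correction uses no estimator of a covariance matrix. Indeed there are no replicates, since the means within a group are unrelated.

Two other works are close to ours. \citet{bfm} estimate many high-dimensional means, with bounds in terms of the effective dimensions $(\tr\Sigma)^2/\tr\Sigma^2$ and $\tr\Sigma/\|\Sigma\|$. Their covariances are known or are estimated from replicates. \citet{hz} study empirical Bayes estimation of a single correlated normal vector from its marginals. They identify $p/\|\Sigma\|$ as the effective sample size, up to logarithms, with an upper bound for the marginal Bayes regret and a lower bound for density estimation. We know of no earlier lower bound for the cost of unknown correlations in the present problem.

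Our lower bound needs a prior under which the means are aligned with the leading directions of the noise, and yet the Bayes rule is almost exactly a multiple of the data. By Tweedie's formula \citep{efron}, this calls for a marginal density containing a large positive power of a determinant; negative powers are familiar from the priors of \citet{mk}. Such a marginal has zeros, so no probability distribution produces it. We obtain it from a signed prior with exponentially small negative part. The construction uses a duality for characteristic polynomials of the kind found by \citet{bh} and \citet{des}.

Section \ref{sec_model} defines the model and the regret. Sections \ref{sec_upper} and \ref{sec_lower} contain the upper and lower bounds. Section \ref{sec_nef} treats the non-normal diagonal families, and shows that the optimality theorem of SRS needs an additional hypothesis. The longer auxiliary proofs are in the appendices.

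\section{The model and the regret}\label{sec_model}

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. An average over $i$ is denoted by $\Av$ or by a bar.

Let $Y_1,\ldots,Y_n\in\bR^p$ be independent, with finite fourth moments, means $\theta_i$, and covariance matrices $\Sigma_i$. As in SRS, $\Var(Y_{ij})=V(\theta_{ij})/\tau_{ij}$, where $V(t)=\nu_0+\nu_1t+\nu_2t^2$ and the $\tau_{ij}$ are known, with $\tau_{ij}+\nu_2>0$. Then $\hat s_i=\sum_jV(Y_{ij})/(\tau_{ij}+\nu_2)$ is unbiased for $s_i=\tr\Sigma_i$.

The loss of an estimator is $\ell(\hat\theta)=p^{-1}\Av|\hat\theta_i-\theta_i|^2$. For $(b,\mu)\in[0,1]^n\times\bR^p$, let $\ell_{b,\mu}$ and $R_{b,\mu}$ be the loss and risk of $(1-b_i)Y_i+b_i\mu$. The estimator $\hat\theta^*$ of SRS uses a measurable minimizer $(\hat b^*,\hat\mu^*)$ of
\[
\hat R_{b,\mu}=p^{-1}\Av\big[b_i^2|Y_i-\mu|^2+(1-2b_i)\hat s_i\big].
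\]
SRS confine $\mu$ to the range of the data. This does not change the minimum, because for fixed $b$ a weighted average of the $Y_i$ is optimal. Put $R^*=\min_{b,\mu}R_{b,\mu}$ and define
\[
\Rl(\hat\theta)=E\ell(\hat\theta)-R^*,\qquad
\Ru(\hat\theta)=E\ell(\hat\theta)-E\inf_{b,\mu}\ell_{b,\mu}.
\]
Then $\Rl\le\Ru$. We prove lower bounds for $\Rl$ and upper bounds for $\Ru$, so every bound holds for both regrets.

Let $m$ divide $n$, and fix a partition of $\{1,\ldots,n\}$ into groups of size $m$. We write $k\sim i$ if $k\ne i$ and the two indices lie in the same group. For $2/p\le\kappa\le1$, the model $\mathcal P(m,\kappa)$ consists of the laws $Y_i\sim N_p(\theta_i,\Sigma_i)$ such that the $\Sigma_i$ are positive definite correlation matrices and
\[
|\theta_i|^2\le Bp,\qquad \tr\Sigma_i^2\le\kappa p^2,\qquad \Sigma_i=\Sigma_k\ \text{ for }k\sim i.
\]
In this model $\hat s_i=s_i=p$.

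Most proofs use \emph{rescaled units}, in which $Y_i,\theta_i,\mu$ are divided by $\sqrt p$ and $\Sigma_i,s_i,\hat s_i$ by $p$. In these units, define
\begin{gather*}
\ep_i=Y_i-\theta_i,\quad \xi_i=|\ep_i|^2-s_i,\quad \zeta_i=\hat s_i-s_i,\quad z_i=\ip{\ep_i}{\theta_i-\mu},\quad \hat\Sigma=\Av\ep_i\ep_i^\top,\\
D_i=s_i+|\theta_i-\mu|^2,\quad \beta_i=\beta_i(\mu)=s_i/D_i,\quad d=d(b,\mu)=R_{b,\mu}-R^*.
\end{gather*}
Expansion of the squares gives
\begin{align}
R_{b,\mu}&=\Av\big[b_i^2|\theta_i-\mu|^2+(1-b_i)^2s_i\big]
=\Av\big[s_i-s_i^2/D_i+D_i(b_i-\beta_i)^2\big],\label{idR}\\
\ell_{b,\mu}&=R_{b,\mu}+\Av\big[(1-b_i)^2\xi_i-2b_i(1-b_i)z_i\big],\label{idl}\\
\hat R_{b,\mu}&=R_{b,\mu}+\Av\big[b_i^2\xi_i+2b_i^2z_i+(1-2b_i)\zeta_i\big].\label{idU}
\end{align}

\section{Upper bounds for shrinkage toward a fitted location}\label{sec_upper}

In this section, $c$ and $C$ are positive constants depending only on $B\ge1$. In the original units, we assume that for every $i$:
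\begin{enumerate}[label=(\Alph*)]
\item\label{A} $|\theta_i|^2\le Bp$,
\item\label{B} $p/B\le\tr\Sigma_i\le Bp$.
\end{enumerate}
Assumption \ref{A} bounds a second moment of each mean vector. It neither implies nor follows from the averaged moment conditions of SRS. With $\Gamma_i=\Sigma_i+\bar\Sigma$, define
\begin{align*}
\psi&=p^{-2}\Av\,(\theta_i-\bar\theta)^\top\Gamma_i(\theta_i-\bar\theta),\\
\omega&=n^{-1}+\psi+p^{-2}\big\{\tr\bar\Sigma^2+\Av\Var(|Y_i-\theta_i|^2)+\Av\Var(\hat s_i)\big\}.
\end{align*}

\begin{proposition}\label{prop_ure}
Under \textnormal{\ref{A}} and \textnormal{\ref{B}}, $\Ru(\hat\theta^*)\le C\omega$. In particular, for normal observations with unit variances satisfying \textnormal{\ref{A}}, $\Ru(\hat\theta^*)\le C(n^{-1}+\max_i\|\Sigma_i\|/p)$.
\end{proposition}

In $\mathcal P(m,\kappa)$, the only term of $\omega$ that can have larger order than $n^{-1}+\kappa$ is $\psi$. If $\psi$ is large, the centered means in a group lie partly in a few common directions, and so do the residuals $u_i=Y_i-\hat\theta_i^*$. We therefore shrink less in those directions:
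\begin{equation}\label{corr}
\tilde\theta_i=\hat\theta_i^*+\frac1{mp}\sum_{k\sim i}\ip{u_i}{u_k}\,u_k .
\end{equation}
This estimator does not depend on $B$ or $\kappa$, and it equals $\hat\theta^*$ when $m=1$.

\begin{theorem}\label{thm_upper}
Throughout $\mathcal P(m,\kappa)$, $\ \Ru(\tilde\theta)\le C\big(n^{-1}+\kappa+\sqrt{\kappa/m}\big)$.
\end{theorem}

For the rest of this section we use rescaled units. We also subtract $\bar\theta$ from $Y_i$, $\theta_i$, and $\mu$, leaving $\hat s_i$ unchanged. Thus $\bar\theta=0$ and $|\theta_i|\le2\sqrt B$. Both results rest on the next lemma, which is proved in Appendix \ref{appA}.

\begin{lemma}\label{lem_dev}
Under \textnormal{\ref{A}} and \textnormal{\ref{B}}, there are constants $M,d_0>0$ depending only on $B$, and a random variable $W\ge\Av\xi_i^2$ with $EW\le C\omega$, such that for all $(b,\mu)$:
\begin{enumerate}[label=\textnormal{(\roman*)}]
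\item $|\ell_{b,\mu}-R_{b,\mu}-\bar\xi|$ and $|\hat R_{b,\mu}-R_{b,\mu}-\bar\zeta|$ are at most $d/2+CW$;
\item if $|\mu|>M$, then $d\ge d_0$;
\item if $|\mu|\le M$, then $\mu^\top\hat\Sigma\mu\le C(d+W)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop_ure}]
Let $\hat d=d(\hat b^*,\hat\mu^*)$. Compare the values of $\hat R$ at $(\hat b^*,\hat\mu^*)$ and at a minimizer of $R$. By (i), $\hat d/2-CW\le CW$, so
\begin{equation}\label{dhat}
\hat d\le CW.
\end{equation}
By (i) again, $\ell(\hat\theta^*)\le R^*+\bar\xi+CW$ and $\inf\ell_{b,\mu}\ge R^*+\bar\xi-CW$. This proves the first claim. In the normal case, $\zeta_i=0$ and $E\xi_i^2=2\tr\Sigma_i^2\le2\|\Sigma_i\|$, while $\psi+\tr\bar\Sigma^2\le C\max_i\|\Sigma_i\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
Here $\hat b_i^*=\min(1,|Y_i-\hat\mu^*|^{-2})$ and $u_i=\hat b_i^*(Y_i-\hat\mu^*)$, so $|u_i|\le1$. Moreover, $\|\Gamma_i\|_F\le2\sqrt\kappa$, $\psi\le C\sqrt\kappa$, and $\omega\le n^{-1}+3\kappa+\psi$. Put
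\[
H=\frac1{nm}\sum_i\sum_{k\sim i}\ip{u_i}{u_k}^2,\qquad
K=\frac1{nm}\sum_i\sum_{k\sim i}\ip{\ep_i}{u_k}^2 .
\]
The corrections $h_i=\tilde\theta_i-\hat\theta_i^*$ satisfy $\Av\ip{u_i}{h_i}=H$. By the Cauchy--Schwarz inequality, $\Av|h_i|^2\le H$ and $\Av\ip{\ep_i}{h_i}\le\sqrt{HK}$. Since $\hat\theta_i^*-\theta_i=\ep_i-u_i$,
\begin{equation}\label{gain}
\ell(\tilde\theta)-\ell(\hat\theta^*)\le2\sqrt{HK}-H\le2K-H/2 .
\end{equation}

Let $\mathcal E=\{|\hat\mu^*|\le M\}$. Outside $\mathcal E$, (ii) and \eqref{dhat} give $W\ge c$. Hence $P(\mathcal E^c)\le C\omega$, and $K\le1+\bar\xi\le CW$ on $\mathcal E^c$. On $\mathcal E$, (iii) and \eqref{dhat} give
\[
K\le\frac3{nm}\sum_i\sum_{k\sim i}\big(\ip{\ep_i}{\ep_k}^2+\ip{\ep_i}{\theta_k}^2\big)+CW .
\]
Because $\Sigma_i=\Sigma_k$ for $k\sim i$, the first term on the right has mean at most $3(\kappa+\psi)$. Thus $EK\le C\omega$. By \eqref{gain} and Proposition \ref{prop_ure},
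\begin{equation}\label{step1}
\Ru(\tilde\theta)\le C(n^{-1}+\kappa+\psi)-EH/2 .
\end{equation}

It remains to bound $\psi$. Write $|x|_A^2=x^\top Ax$. For every $\mu$,
\[
\Av|\theta_i|_{\Sigma_i}^2\le2\Av|\theta_i-\mu|_{\Sigma_i}^2+2|\mu|_{\bar\Sigma}^2,\qquad
\Av|\theta_i|_{\bar\Sigma}^2+|\mu|_{\bar\Sigma}^2=\Av|\theta_i-\mu|_{\bar\Sigma}^2 .
\]
Therefore $\psi\le2\Av|\theta_i-\hat\mu^*|_{\Gamma_i}^2$. On $\mathcal E$ we have
\[
|\theta_i-\hat\mu^*|_{\Gamma_i}^2\le C\big(|u_i|_{\Gamma_i}^2+|\ep_i|_{\Gamma_i}^2+\xi_i^2\big).
\]
Indeed, the left side is bounded, which settles the case $\xi_i>1$, and $\hat b_i^*\ge c$ if $\xi_i\le1$. Also $E|\ep_i|_{\Gamma_i}^2\le2\kappa$, and $\psi P(\mathcal E^c)\le C\psi\omega\le C(n^{-1}+\kappa)$. Consequently,
\begin{equation}\label{psi}
\psi\le C\big(E\Av|u_i|_{\Gamma_i}^2+n^{-1}+\kappa\big).
\end{equation}
For a group $I$, let $U_I=m^{-1}\sum_{i\in I}u_iu_i^\top$. The average of $\|U_I\|_F^2$ over the groups is at most $H+1/m$. Since $\Gamma_i$ is constant on each group, $\Av|u_i|_{\Gamma_i}^2\le2\sqrt{\kappa(H+1/m)}$. We substitute this into \eqref{psi} and then \eqref{step1}, and use $C\sqrt{\kappa EH}\le EH/2+C^2\kappa/2$.
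\end{proof}

\begin{remark}\label{rem_known}
If the $\Sigma_i$ are known, regret $C(n^{-1}+\kappa)$ is attainable even for $m=1$. Take the correction $A\Gamma_iu_i$, with a constant $A$. If $2A\sqrt\kappa\le1$, the loss changes by at most $\Av[2A|\ep_i|_{\Gamma_i}^2-(A/2)|u_i|_{\Gamma_i}^2]$. By \eqref{psi}, a large $A=A(B)$ cancels the term $C\psi$ in Proposition \ref{prop_ure}. If $2A\sqrt\kappa>1$, then $\psi\le C\kappa$ and no correction is needed.
\end{remark}

\section{Lower bounds for the normal families}\label{sec_lower}

The constants in this section are absolute. Our main result states that no estimator improves the order in Theorem \ref{thm_upper}.

\begin{theorem}\label{thm_lower}
There are constants $B_0\ge2$ and $c>0$ with the following property. If $B\ge B_0$, $m$ divides $n$, and $2/p\le\kappa\le1$, then every estimator $\hat\theta$ satisfies
\[
\sup_{\mathcal P(m,\kappa)}\Rl(\hat\theta)\ge c\Big(\frac1n+\kappa+\sqrt{\frac\kappa m}\Big).
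\]
\end{theorem}

The second result concerns estimators of the form used by SRS, including shrinkage toward the grand mean. It shows that the normal bound in Proposition \ref{prop_ure} is sharp for each common correlation matrix.

\begin{theorem}\label{thm_class}
Let $Y_i\sim N_p(\theta_i,\Sigma)$, with $\Sigma$ a positive definite correlation matrix. Let $\hat\theta_i=(1-\hat b_i)Y_i+\hat b_i\hat\mu$, where $(\hat b,\hat\mu)\in[0,1]^n\times\bR^p$ is any measurable function of the data and $\Sigma$. Then
\[
\sup_{\max_i|\theta_i|^2\le2p}\Rl(\hat\theta)\ge c\big(n^{-1}+\|\Sigma\|/p\big).
\]
\end{theorem}

Let $\Sigma^{(\kappa)}$ be the correlation matrix whose off-diagonal entries all equal $\sqrt{\kappa/2}$. Its mean squared entry lies in $[\kappa/2,\kappa]$, and $\|\Sigma^{(\kappa)}\|/p\ge\sqrt{\kappa/2}$. Conversely, $\|\Sigma_i\|/p\le\sqrt\kappa$ throughout $\mathcal P(m,\kappa)$. The preceding results therefore combine as follows.

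\begin{corollary}
Fix $B\ge B_0$. For either regret, and up to factors depending only on $B$, the minimax value over $\mathcal P(m,\kappa)$ is $n^{-1}+\kappa+\sqrt{\kappa/m}$, attained by $\tilde\theta$. Among estimators of the form $(1-\hat b_i)Y_i+\hat b_i\hat\mu$ with $\hat b\in[0,1]^n$, it is $n^{-1}+\sqrt\kappa$, attained by $\hat\theta^*$.
\end{corollary}

Theorem \ref{thm_class} is proved in Appendix \ref{appC}. The proof of Theorem \ref{thm_lower} closes this section. Both use the following elementary bound.

\begin{proposition}\label{prop_known}
In the setting of Theorem \ref{thm_class}, every estimator, of whatever form, satisfies $\sup\Rl(\hat\theta)\ge c(n^{-1}+\tr\Sigma^2/p^2)$.
\end{proposition}

\begin{proof}
We use rescaled units. Let $(\lambda_k,v_k)$ be the eigenpairs of $\Sigma$, so that $\sum_k\lambda_k=1$, and let $\kappa_0=\tr\Sigma^2$.

First, let every $\theta_i$ equal $n^{-1/2}\sum_k\chi_k\sqrt{\lambda_k}\,v_k$, with independent uniform signs $\chi_k$. Then $R^*=0$. The statistics $\sqrt{n/\lambda_k}\,\ip{\bar Y}{v_k}$ are sufficient, and given the signs they are independent $N(\chi_k,1)$. The Bayes risk is thus $e_0/n$, where $e_0>0$ is the Bayes risk for one sign in standard normal noise.

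Next, consider one observation with $\theta\sim N(0,\alpha\Sigma)$, where $0<\alpha\le1/2$. Then $X=|\theta|^2$ satisfies $EX=\alpha$, $E(X-\alpha)^2=2\alpha^2\kappa_0$, and $E(X-\alpha)^4\le60\alpha^4\kappa_0$. For any estimator $\delta$ with $|\delta|\le1$,
\[
E\Big[|\delta-\theta|^2-\frac X{1+X}\Big]\ge\frac\alpha{1+\alpha}-E\frac X{1+X}=E\frac{(X-\alpha)^2}{(1+\alpha)^2(1+X)} .
\]
On $\{X>1\}$, both $|\delta-\theta|^2$ and $(X-\alpha)^2$ are at most $C(X-\alpha)^4$. Hence the expectation on the left, restricted to $\{X\le1\}$, is at least $(\alpha^2/4-C\alpha^4)\kappa_0$. This is at least $c\kappa_0$ for a small fixed $\alpha$.

Now draw the $\theta_i$ independently from this prior conditioned on $X\le1$. The Bayes rule for $\theta_i$ uses only $Y_i$ and has norm at most one. Taking $\mu=0$ in \eqref{idR} gives
\begin{equation}\label{orc0}
R^*\le\Av\frac{X_i}{1+X_i},\qquad X_i=|\theta_i|^2\ \text{ in rescaled units}.
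\end{equation}
The average regret is therefore at least $c\kappa_0$.
\end{proof}

The third term requires the signed prior. Let $\varphi_v$ be the density of an $m\times m$ matrix with independent $N(0,v)$ entries. The following lemma is proved in Appendix \ref{appB}.

\begin{lemma}\label{lem_signed}
There are constants $L\ge2$, $C_1\ge1$, and $q_0$ with the following property. For integers $m\ge1$ and $q\ge\max(m,q_0)$, there is a function $\pi$ on $\bR^{m\times m}$, equal to a polynomial times $\varphi_L$, such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\pi*\varphi_1$ is the probability density proportional to $\det(SS^\top)^q\varphi_{L+1}(S)$;
\item $\int|\pi|\le2$, and $\pi\ge0$ on a set $\mathcal T\subset\{\|T\|^2\le C_1q\}$ for which
\[
\int_{\mathcal T^c}\big(1+q^{-2}\|T\|^4\big)\,|\pi(T)|\,dT\le Cq^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
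Proposition \ref{prop_known}, applied to $\Sigma^{(\kappa)}$, gives the lower bound $c(n^{-1}+\kappa)$. We may therefore assume that $m\kappa\le\eta$, where $\eta$ is a small constant; otherwise $\sqrt{\kappa/m}\le\kappa/\sqrt\eta$. In particular, $m\le p$.

We work in the original units. We shall construct a prior on the parameters of one group under which the Bayes risk exceeds the mean of the bound \eqref{orc0} by $c\sqrt{\kappa/m}$. This suffices, since with independent copies of the prior in the different groups, the Bayes rule for a group uses only that group's data.

\smallskip
\emph{Step 1: Construction.} Put
\[
a=\frac L{L+1},\qquad q=\big\lceil64\sqrt{m/\kappa}\,\big\rceil,\qquad\rho=\frac a{2q},\qquad v=(L+1)\rho .
\]
Then $q\ge\max(m,q_0)$, $m\rho\le1/2$, $2qv=L$, and $c\sqrt{\kappa/m}\le\rho\le\sqrt{\kappa/m}/128$. Rescale the matrix in Lemma \ref{lem_signed} by $\sqrt\rho$, keeping the names $\pi$ and $\mathcal T$. Now
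\[
f=\pi*\varphi_\rho\ \propto\ \det(SS^\top)^q\varphi_v(S),
\]
while $\|T\|^2\le C_1$ on $\mathcal T$ and $\int_{\mathcal T^c}(1+\|T\|^4)|\pi|\le C\kappa$.

Let the $m\times p$ matrix $G$ have independent columns $g_j$, with density proportional to $(1-\rho|g|^2)^{1/(2\rho)-1}$ on $\{\rho|g|^2<1\}$. Put $\sigma_j^2=1-\rho|g_j|^2$. The means of the group are the rows of $\theta=TG$, and its covariance matrix is
\[
\Sigma=\rho\,G^\top G+\operatorname{diag}(\sigma_1^2,\ldots,\sigma_p^2).
\]
This matrix is positive definite and has unit diagonal. The $m\times p$ data matrix $Y$ can be realized with columns
\[
y_j=Sg_j+\sigma_jw_j,\qquad S=T+\sqrt\rho\,Z,
\]
where $Z$ and the $w_j$ have independent standard normal entries, independent of $G$.

Let $\mathbb E$ denote expectation over $G,Z,w$, followed by integration over $T$ against $\pi$. Although $\pi$ is signed, the variables $S,G,w$ have a joint probability law under $\mathbb E$. They are independent, and $S$ has density $f$. We write $E$ for expectation under this law. The matrix $SS^\top$ is Wishart with $m+2q$ degrees of freedom and scale $vI$. Hence \citep[Chapter 3]{muirhead} each row $S_i$ satisfies $|S_i|^2\sim v\chi^2_{m+2q}$, and
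\begin{equation}\label{invW}
E\tr(SS^\top)^{-1}=\frac m{v(2q-1)}\le m .
\end{equation}

\emph{Step 2: The admissible parameters.} For a unit vector $e$, the variable $\rho\ip{g_j}e^2$ has the beta law with parameters $1/2$ and $(m-1+1/\rho)/2$. Hence $Eg_jg_j^\top=I/(1+m\rho)$, and the even moments of the symmetric variable $\ip{g_j}e$ are at most those of $N(0,1)$. It follows that $E\exp(t\,e^\top Ge')\le e^{t^2/2}$ for unit vectors $e,e'$. A union bound over $1/4$-nets \citep[Section 4.4]{versh} gives
\begin{equation}\label{net}
P(\|G\|>2t)\le9^{m+p}e^{-t^2/2}\le e^{-t^2/5},\qquad t\ge4\sqrt p .
\end{equation}
Let $\Omega=\{T\in\mathcal T,\ \|G\|^2\le64p\}$ and $B_0=64C_1$. On $\Omega$,
\[
X_i=|\theta_i|^2/p\le B_0,\qquad\tr\Sigma^2\le p+64^2m\rho^2p^2\le\kappa p^2 ,
\]
so these parameters belong to the model. By \eqref{net} and Lemma \ref{lem_signed},
\begin{equation}\label{tail}
\int E_G\big[(1+\|T\|^4)(1+\|G\|^4/p^2)\,\mathbf 1_{\Omega^c}\big]\,|\pi(T)|\,dT\le C(\kappa+e^{-p})\le C\kappa .
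\end{equation}
The restriction to $\Omega$ of the signed law of $(T,G)$ is thus a positive measure with mass in $[1-C\kappa,2]$. Its normalization is our prior. Let $\delta=\delta(Y)$ be the Bayes rule for this prior. Its rows have squared norm at most $B_0p$.

\smallskip
\emph{Step 3: The rule $\delta$ gains at most $\kappa$ over $aY$ under $\mathbb E$.} Differentiating $f=\pi*\varphi_\rho$ gives, for invertible $S$,
\[
\frac1{f(S)}\int T\,\pi(T)\varphi_\rho(S-T)\,dT=S+\rho\nabla\log f(S)=a\big(S+S^{-\top}\big).
\]
Here we used $1-\rho/v=2q\rho=a$. The difference of the two losses is affine in $T$ for fixed $(S,G,w)$. Therefore
\begin{equation}\label{diff}
\mathbb E\big[\|\delta-\theta\|_F^2-\|aY-\theta\|_F^2\big]
=E\|\delta-aY\|_F^2+2aE\big\langle\delta-aY,\ S^{-\top}\{S^\top(Y-SG)-G\}\big\rangle .
\end{equation}
All terms are integrable by \eqref{invW}.

Given $S$, the pairs $(g_j,y_j)$ are independent, each with density
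\[
h(g,y)\propto(\sigma^2)^{1/(2\rho)-1-m/2}\exp\{-|y-Sg|^2/(2\sigma^2)\},\qquad\sigma^2=1-\rho|g|^2 .
\]
With $w=(y-Sg)/\sigma$, differentiation gives
\[
\nabla_g(\sigma^2h)=h\cdot\big\{S^\top(y-Sg)-g-\rho(|w|^2-m)g\big\}.
\]
This gradient is integrable. Also $\sigma^2h$ vanishes on the boundary of the ball, because $m\rho<1$. The integral of the gradient over $g$ is therefore zero for almost every $y$. That is,
\[
E\big[S^\top(y_j-Sg_j)-g_j\mid S,Y\big]=E[r_j\mid S,Y],\qquad r_j=\rho(|w_j|^2-m)g_j .
\]
We substitute this into \eqref{diff} and complete the square. The right side is at least $-\sum_jE|S^{-\top}r_j|^2$. The vector $r_j$ is independent of $S$, and $Er_jr_j^\top\preceq2m\rho^2I$. Let $\ell$ now denote the loss averaged over the $mp$ entries of the group. By \eqref{invW},
\begin{equation}\label{lin}
\mathbb E\,\ell(\delta)\ge\mathbb E\,\ell(aY)-2m\rho^2\ge\mathbb E\,\ell(aY)-\kappa .
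\end{equation}

\emph{Step 4: The oracle gains a multiple of $\rho$ over $aY$.} For fixed $(T,G)$, the risk of $aY$ is $\Av[(1-a)^2X_i+a^2]$, and
\[
(1-a)^2X+a^2-\frac X{1+X}=(1-a)^2\,\frac{(X-L)^2}{1+X}.
\]
Thus \eqref{lin} becomes
\[
\mathbb E\Big[\ell(\delta)-\Av\frac{X_i}{1+X_i}\Big]\ge(1-a)^2\,\mathbb E\Av\frac{(X_i-L)^2}{1+X_i}-\kappa .
\]
Since $X_i\le\|T\|^2\|G\|^2/p$ and $\delta$ is bounded, \eqref{tail} allows us to restrict both sides to $\Omega$ at a cost of $C\kappa$. On $\Omega$ the measure is positive and $X_i\le B_0$. Hence
\begin{equation}\label{gap}
\mathbb E\Big[\Big(\ell(\delta)-\Av\frac{X_i}{1+X_i}\Big)\mathbf 1_\Omega\Big]\ge c\,\Av\mathbb E\big[(X_i-L)^2\mathbf 1_\Omega\big]-C\kappa .
\end{equation}
On the right, we first replace $\Omega$ by $\{T\in\mathcal T\}$. We then apply Jensen's inequality in $G$, using $E_GX_i=|T_i|^2/(1+m\rho)$, where $T_i$ is the $i$th row of $T$. Finally, we extend the integral from $\mathcal T$ to all $T$. The two changes of domain cost $C\kappa$, so
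\[
\mathbb E\big[(X_i-L)^2\mathbf 1_\Omega\big]\ge\int\Big(\frac{|T_i|^2}{1+m\rho}-L\Big)^2\pi(T)\,dT-C\kappa\ge\frac{\mathcal V}{(1+m\rho)^2}-C\kappa ,
\]
where $\mathcal V=\int|T_i|^4\pi-(\int|T_i|^2\pi)^2$. The last inequality uses only $\int\pi=1$.

Given $T$, the variable $|S_i|^2$ has mean $|T_i|^2+m\rho$ and variance $4\rho|T_i|^2+2m\rho^2$. Comparison with the first two moments of $v\chi^2_{m+2q}$ gives
\[
\mathcal V=2v(m+2q)(v-2\rho)+2m\rho^2\ge2L(L-1)\rho .
\]
The left side of \eqref{gap} is therefore at least $c\rho-C\kappa$. Since $\kappa\le\sqrt\eta\sqrt{\kappa/m}$, this exceeds a positive multiple of $\sqrt{\kappa/m}$ when $\eta$ is small. Division by the mass of $\Omega$, which is at most $2$, completes the proof.
\end{proof}

\section{Regret bounds for the diagonal multivariate natural exponential families}\label{sec_nef}

Let $F$ be a diagonal normal, Poisson, gamma, multinomial, or negative multinomial family on $\bR^p$. Suppose that $\Var(Y_j)=\alpha(\theta_j)$, where $\alpha=V/\tau$ and $\tau+\nu_2>0$. The cumulant function $k$ of $F$ then satisfies $\partial_j^2k=\alpha(\partial_jk)$. In particular, each coordinate follows the univariate family with variance function $\alpha$.

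Let $J$ be a compact interval in the open mean domain of that univariate family. Let $F(J)$ consist of the members of $F$ with mean in $J^p$, and define
\[
r(J)=\sup_{F(J)}\ \frac1{p^2}\sum_{j,l}|\Cov(Y_j,Y_l)|,
\]
with $\sup\emptyset=0$. In this section, constants depend only on $V$, $\tau$, and the intervals.

\begin{theorem}\label{thm_nef}
Let the law of each $Y_i$ range over $F(J)$, and let $J_0$ be a compact interval, possibly a point, in the interior of $J$. Then, for all $n$ and $p$,
\[
c\,r(J_0)^{24}\le\inf_{\hat\theta}\sup\Rl(\hat\theta)\le\sup\Ru(\hat\theta^*)\le C\big(n^{-1}+r(J)\big).
\]
The lower bound holds even if $F$ is known.
\end{theorem}

We make no claim that the exponent $24$ is sharp. The theorem serves to decide whether the regret can tend to zero.

\begin{proof}
Write $\sigma_{jl}=\Cov(Y_j,Y_l)$. Differentiating $\partial_j^2k=\alpha(\partial_jk)$ twice in the $l$th variable gives $\partial_l^2\partial_j^2k=\alpha''\sigma_{jl}^2+\alpha'(\theta_j)\alpha'(\theta_l)\sigma_{jl}$. Hence
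\[
\big|\Cov\big((Y_j-\theta_j)^2,(Y_l-\theta_l)^2\big)\big|=\big|\partial_l^2\partial_j^2k+2\sigma_{jl}^2\big|\le C|\sigma_{jl}| .
\]
Further, $\hat s_i-s_i$ is a multiple of $|Y_i-\theta_i|^2-s_i$ plus a linear form in $Y_i-\theta_i$ with bounded coefficients. The coordinates of $\theta_i-\bar\theta$ are also bounded. Thus $\omega\le C(n^{-1}+r(J))$, and Proposition \ref{prop_ure} gives the upper bound.

For the lower bound, take $P_0\in F(J_0)$, with mean $\theta^0$ and covariance matrix $\Sigma$, and let $r=p^{-2}\sum|\sigma_{jl}|$. Let $e$ be a leading unit eigenvector of $\Sigma$, and put $U=\ip eY/\sqrt p$. Then
\[
\Var U\ge\tr\Sigma^2/(p\tr\Sigma)\ge cr^2 .
\]
The coefficients of $U$ have absolute sum at most one. By convexity, $E\exp(u_0|U|)\le\max_jE\exp(u_0|Y_j|)\le C$ for a constant $u_0>0$.

For $0\le u\le u_0/4$, the law $dP_u\propto\exp(uU)\,dP_0$ belongs to $F$. Taylor's theorem gives
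\[
E_0(dP_u/dP_0-1)^2\le Cu^2,\qquad E_uU-E_0U\ge u\Var U-Cu^2 .
\]
By the first inequality, each coordinate of the mean $\theta^u$ is within $Cu$ of that of $\theta^0$. Choose $u$ to be a small multiple of $r^2$. Then $P_u\in F(J)$, $E_0(dP_u/dP_0)^2\le2$, and
\[
D:=|\theta^u-\theta^0|^2/p\ge(E_uU-E_0U)^2\ge cr^8 .
\]

Independently for each $i$, choose $P_u$ with probability $\gamma\le1/2$, and $P_0$ otherwise. The posterior probability $\Pi$ of $P_u$ satisfies $E\Pi^2\le\gamma^2(1-\gamma)^{-1}E_0(dP_u/dP_0)^2\le4\gamma^2$. The Bayes risk is thus $D\,E[\Pi(1-\Pi)]\ge D(\gamma-4\gamma^2)$. By \eqref{idR}, the best weights for $\mu=\theta^0$ have average risk $\gamma Ds/(D+s)$, where $s\le C$ is the average coordinate variance under $P_u$. With $\gamma=D/\{8(D+s)\}$, the difference is at least $D^3/\{16(D+s)^2\}\ge cr^{24}$.
\end{proof}

SRS simulate from the gamma family of their Proposition 6.1. It has shape $\lambda>0$ and Laplace transform
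\[
Ee^{-\ip tY}=\Big(\frac{\prod_j(\beta_j+t_j)-1}{\prod_j\beta_j-1}\Big)^{-\lambda},
\]
with parameters $\beta_j>0$ such that $\prod_j\beta_j>1$. This family has a sharp threshold.

\begin{corollary}\label{cor_gamma}
In this family, let all the means range over $J=[t_0,t_1]$, where $0<t_0<t_1$. If $t_1\le\lambda$, then $\Ru(\hat\theta^*)\le C(n^{-1}+p^{-1}\log(ep))$. If $t_1>\lambda$, then every estimator has $\sup\Rl(\hat\theta)\ge c>0$, for all $n$ and $p$.
\end{corollary}

\begin{proof}
Put $\varrho=1/\prod_j\beta_j$. Differentiation gives $\theta_j=\lambda/\{\beta_j(1-\varrho)\}$, and $\sigma_{jl}=\varrho\,\theta_j\theta_l/\lambda$ for $j\ne l$. Hence $\varrho=(1-\varrho)^p\prod_j(\theta_j/\lambda)$.

If $t_1\le\lambda$, then $\varrho\le e^{-p\varrho}$, so $\varrho\le p^{-1}\log(ep)$ and $r(J)\le Cp^{-1}\log(ep)$. If $t_1>\lambda$, choose $t>\lambda$ in the interior of $J$. With equal $\beta_j$, the common mean $\lambda\varrho^{1/p}/(1-\varrho)$ takes every positive value. When it equals $t$, we have $\varrho\ge1-\lambda/t$, so $r(\{t\})\ge c$. Both claims follow from Theorem \ref{thm_nef}.
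\end{proof}

\begin{remark}
The second case contradicts Theorem 3.3 of SRS as it is stated. Bounded means satisfy the conditions of their Proposition 5.2, and $p$ may grow arbitrarily slowly. Our competitor shrinks toward $(t,\ldots,t)$, which meets their constraint on $\mu$ with probability tending to one. Using $b=0$ and $\mu=0$ on the remaining event changes its risk by $o(1)$.

The discrepancy arises in the proof of their Lemma 3.7, which takes $b_1\ge\cdots\ge b_n$. Such an ordering is imposed by \citet{xkb16}, but it is not part of the set over which SRS minimize. With unrestricted weights, a condition on the correlations is needed.
\end{remark}

\begin{center}{\Large\textbf{Appendix}}\end{center}
\appendix

\section{Proof of Lemma \ref{lem_dev}}\label{appA}

\emph{Distant locations.} Put $d_0=1/(10B^3)$ and $M=7B^{5/2}$. Taking $\mu=0$ in \eqref{idR} gives $R^*\le\bar s-2d_0$. If $|\mu|>M$, then $|\theta_i-\mu|\ge|\mu|/2$ and $s_i^2/D_i\le d_0$. The two expressions in \eqref{idR} now give
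\begin{equation}\label{far}
d\ge d_0,\qquad|\mu|^2\Av b_i^2\le4(d+B)\le Cd\qquad\text{for }|\mu|>M .
\end{equation}
This proves (ii). We used only \ref{B} and $|\theta_i|\le2\sqrt B$.

\smallskip
\emph{A maximal inequality.} For independent centered random vectors $Z_i$, define
\[
[Z_i]_*=\max_{k=1,2}\ \sup_\mu\big|\Av\beta_i(\mu)^kZ_i\big| .
\]
We claim that
\begin{equation}\label{max}
E[Z_i]_*^2\le Cn^{-1}\Av E|Z_i|^2 .
\end{equation}
The argument is the usual one for kernel classes; see \citet{bm}. For $k=1,2$,
\[
\beta_i(\mu)^k=\int_0^\infty a_i(t)\,e^{-t|\theta_i-\mu|^2}dt,\qquad a_i(t)=s_i^kt^{k-1}e^{-ts_i}\le B^kt^{k-1}e^{-t/B}.
\]
The Gaussian kernel can be written as $\ip{\Phi_t(\theta_i)}{\Phi_t(\mu)}$, with unit vectors $\Phi_t(\cdot)$ in a Hilbert space. The supremum over $\mu$ is therefore at most $\int_0^\infty\|\Av a_i(t)\Phi_t(\theta_i)\otimes Z_i\|\,dt$, with the Hilbert tensor norm. The integrand has second moment $n^{-1}\Av a_i(t)^2E|Z_i|^2$. Minkowski's inequality gives \eqref{max}.

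Let $Q=\Av\theta_i\theta_i^\top$, and define
\begin{align*}
W={}&\Av\big(\xi_i^2+\zeta_i^2+\ip{\ep_i}{\theta_i}^2+|Q^{1/2}\ep_i|^2\big)+\|\hat\Sigma\|_F^2+[\ep_i]_*^2\\
&+[\xi_i]_*+[\zeta_i]_*+[\ip{\ep_i}{\theta_i}]_*+[Q^{1/2}\ep_i]_* .
\end{align*}
Since $\Av E(\ip{\ep_i}{\theta_i}^2+|Q^{1/2}\ep_i|^2)=\psi$, the first average has mean at most $\omega$. Next,
\[
E\|\hat\Sigma\|_F^2\le\tr\bar\Sigma^2+n^{-1}\Av(s_i^2+E\xi_i^2)\le C\omega .
\]
By \eqref{max}, $E[\ep_i]_*^2\le C/n$, and each of the last four terms of $W$ has mean at most $C\sqrt{\omega/n}\le C\omega$. Thus $EW\le C\omega$.

By \eqref{idl}, \eqref{idU}, and Young's inequality, (i) will follow from
\begin{equation}\label{target}
|\Av b_i^k\eta_i|\le C\big(W+d^{1/2}W^{1/2}+d^{3/4}W^{1/4}\big),\qquad k\in\{1,2\},\quad\eta\in\{\xi,\zeta,z\}.
\end{equation}

\emph{The case $|\mu|>M$.} For each of the three choices of $\eta$, we have $\Av\eta_i^2\le2W+2|\mu|^2W^{1/2}$. By \eqref{far} and the Cauchy--Schwarz inequality, the left side of \eqref{target} is at most $Cd^{1/2}(W^{1/2}+W^{1/4})$. This suffices, because $d\ge d_0$.

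\smallskip
\emph{The case $|\mu|\le M$.} Now $c\le\beta_i\le1$. Write $\mu=\mu'+\mu''$, where $\mu'=\sum\beta_i^2\theta_i/\sum\beta_i^2$. Jensen's inequality gives $\mu'\mu'^\top\preceq CQ$. Holding $\beta=\beta(\mu)$ fixed, we have
\[
R_{b,\mu}=R_{\beta,\mu'}+|\mu''|^2\Av\beta_i^2+\Av D_i(b_i-\beta_i)^2 .
\]
Since $R_{\beta,\mu'}\ge R^*$, both $|\mu''|^2$ and $\Av(b_i-\beta_i)^2$ are at most $Cd$. Also $|\mu''|\le C$. Therefore
\[
\mu^\top\hat\Sigma\mu\le C\tr(Q\hat\Sigma)+2\|\hat\Sigma\|_F|\mu''|^2\le C\big(W+\sqrt{dW}\big).
\]
This proves (iii). It also shows that $\Av\eta_i^2\le C(W+\sqrt{dW})$, whence
\[
|\Av(b_i^k-\beta_i^k)\eta_i|\le C\big(d^{1/2}W^{1/2}+d^{3/4}W^{1/4}\big).
\]
Finally, $|\Av\beta_i^k\eta_i|\le W$ for $\eta=\xi,\zeta$, and
\[
|\Av\beta_i^kz_i|\le[\ip{\ep_i}{\theta_i}]_*+C[Q^{1/2}\ep_i]_*+|\mu''|\,[\ep_i]_*\le C\big(W+\sqrt{dW}\big).
\]
These bounds give \eqref{target}. \qed

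\section{Proof of Lemma \ref{lem_signed}}\label{appB}

\emph{The duality.} Let $x_1,\ldots,x_m$ be the eigenvalues of $TT^\top$. For $t\in\bR^q$, define the polynomial
\[
F(T,t)=\prod_{l=1}^q\det(TT^\top-t_lI)=\prod_{k,l}(x_k-t_l).
\]
Let $t$ have density proportional to $\prod_{l<l'}(t_l-t_{l'})^4\prod_le^{-t_l}$ on $(0,\infty)^q$, and let $Z\sim\varphi_1$ be independent of $t$. We claim that
\begin{equation}\label{dual}
EF(T+\sqrt s\,Z,\ st)=\det(TT^\top)^q,\qquad s\ge0 .
\end{equation}
This is a duality of the type in \citet{des}, and we verify it directly.

We have $\ip{\nabla x_k}{\nabla x_{k'}}=4x_k\mathbf 1_{k=k'}$. Lebesgue measure on the matrices induces a density proportional to $\prod_kx_k^{-1/2}\prod_{k<k'}|x_k-x_{k'}|$ on the eigenvalues \citep[Chapter 3]{muirhead}. On symmetric functions of $x$, the Laplacian in $T$ is therefore
\[
\Delta=\sum_k\big(4x_k\partial_{x_k}^2+2\partial_{x_k}\big)+\sum_{k\ne k'}\frac{4x_k}{x_k-x_{k'}}\,\partial_{x_k}.
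\]
Define also
\[
\mathcal L=\sum_l\big(t_l\partial_{t_l}^2+\partial_{t_l}\big)+\sum_{l\ne l'}\frac{4t_l}{t_l-t_{l'}}\,\partial_{t_l}.
\]
With $e_{kl}=1/(x_k-t_l)$, put
\[
A_0=\sum_{k,l}e_{kl},\qquad A_1=\sum_kx_k\sum_{l\ne l'}e_{kl}e_{kl'},\qquad A_2=\sum_lt_l\sum_{k\ne k'}e_{kl}e_{k'l}.
\]
We symmetrize the double sums in $\Delta F$ and $\mathcal LF$ by means of
\[
\frac{x_ke_{kl}-x_{k'}e_{k'l}}{x_k-x_{k'}}=-t_le_{kl}e_{k'l},\qquad
\frac{t_le_{kl}-t_{l'}e_{kl'}}{t_l-t_{l'}}=x_ke_{kl}e_{kl'}.
\]
At generic points this gives $\Delta F/F=4A_1+2A_0-2A_2$ and $\mathcal LF/F=A_2-A_0-2A_1$. Hence the polynomial $\frac12\Delta F+\mathcal LF$ vanishes identically.

Integration by parts shows that $E\mathcal L\phi(t)=E\sum_lt_l\partial_l\phi(t)$ for symmetric polynomials $\phi$. Apply this to $\phi(t)=F(\cdot,st)$, and use the heat equation for $Z$. The derivative in $s$ of the left side of \eqref{dual} is then
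\[
E\big(\tfrac12\Delta F+\mathcal LF\big)(T+\sqrt s\,Z,\ st)=0 .
\]
Since \eqref{dual} holds at $s=0$, it holds for all $s\ge0$.

\smallskip
\emph{Proof of (i).} Let $a=L/(L+1)$ and $P(T)=EF(T,at)$. By the formula for a normal posterior and \eqref{dual},
\[
\big((P\varphi_L)*\varphi_1\big)(S)=\varphi_{L+1}(S)\,EP(aS+\sqrt a\,Z)=a^{2mq}\det(SS^\top)^q\varphi_{L+1}(S).
\]
Thus a positive multiple $\pi$ of $P\varphi_L$ satisfies (i), and $\int\pi=1$.

\smallskip
\emph{Proof of (ii).} The integral defining $P$ is that of a polynomial of degree at most $4(q-1)+m<6q$ in each $t_l$, against $\prod_le^{-t_l}$. The Gauss--Laguerre rule with $3q$ nodes therefore evaluates it exactly. This rule has positive weights \citep[Section 3.4]{szego}. Its nodes lie in $(0,12q)$: they are positive, and they are the eigenvalues of the Laguerre Jacobi matrix, whose absolute row sums are below $12q$. Consequently, $\pi$ is a finite sum of functions
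\[
\pi_t(T)=c_t\,F(T,at)\,\varphi_L(T),\qquad c_t>0,\quad t\in(0,12q)^q .
\]

Fix such a $t$, and normalize $|\pi_t|$ to a probability density. List the eigenvalues in random order, and put $y_k=x_k/(Lq)$. Given the others, $y_1$ has density proportional to
\[
|Q(y)|\,w(y),\qquad w(y)=y^{-1/2}e^{-qy/2}\prod_{l=1}^q|y-t_l'|,\qquad y>0,
\]
where $0<t_l'<12/L$ and $Q$ is a nonzero polynomial of degree $m-1<q$.

Expand $Q$ in the Legendre polynomials $P_k(2y-3)$. The $k$th coefficient is at most $(2k+1)\int_1^2|Q|$ in absolute value, and $|P_k(x)|\le(2\max(1,|x|))^k$. Hence
\[
|Q(y)|\le\{24(1+y)\}^q\int_1^2|Q|,\qquad y\ge0 .
\]
If $L\ge24$, then $w\ge2^{-1/2}(2e)^{-q}$ on $[1,2]$. The normalized conditional density is thus at most
\[
y^{-1/2}\big\{C_2(1+y)\max(y,12/L)\,e^{-y/2}\big\}^q,
\]
where $C_2\ge1$ is absolute and does not depend on $L$.

Fix $L=24eC_2$. Choose $y_0\ge1$ such that $C_2(1+y)ye^{-y/4}\le e^{-1}$ for $y\ge y_0$. Outside $I=[12/L,y_0]$, the conditional density is then at most $e^{-q}y^{-1/2}e^{-y/4}$.

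Let $\mathcal T=\{y_k\in I\text{ for all }k\}$ and $C_1=Ly_0$. On $\mathcal T$, every $x_k$ lies in $[12q,C_1q]$, so every $\pi_t$ is nonnegative. On $\mathcal T^c$,
\[
1+q^{-2}\|T\|^4\le C\sum_k(1+y_k^2)\mathbf 1_{\{y_k\notin I\}} .
\]
It follows that
\[
\int_{\mathcal T^c}\big(1+q^{-2}\|T\|^4\big)|\pi_t|\le Cqe^{-q}\int|\pi_t| .
\]
Choose $q_0$ such that $Cqe^{-q}\le1/4$ for $q\ge q_0$. Then $\int|\pi_t|\le2\int\pi_t$. Summing over $t$ and using $\sum_t\int\pi_t=1$ proves (ii). \qed

\section{Proof of Theorem \ref{thm_class}}\label{appC}

We use rescaled units, without centering. Put $\rho=\|\Sigma\|$ and $\kappa_0=\tr\Sigma^2\ge\rho^2$. In view of Proposition \ref{prop_known}, it suffices to prove
\begin{equation}\label{goalC}
\sup\Rl(\hat\theta)\ge c\rho-C(\kappa_0+n^{-1}),
\end{equation}
and we may assume that $\rho\le1/16$ and $n\ge8$. Then $p\ge16$.

Let $v_1,\ldots,v_4$ be orthonormal, with $\Sigma v_1=\rho v_1$. Let $\theta_i^0$ run cyclically through the eight vectors $\pm v_k$. Our prior is
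\[
\theta_i=\theta_i^0+\chi_i\sqrt\rho\,v_1,
\]
with independent uniform signs $\chi_i$. Then $|\theta_i|^2\le2$, so \eqref{far} applies with $B=2$.

\smallskip
\emph{Step 1: $E\,d(\hat b,\hat\mu)\ge c\rho$.} The statistic $\ip{Y_i-\theta_i^0}{v_1}/\sqrt\rho\sim N(\chi_i,1)$ is sufficient for $\chi_i$. The posterior variances $V_i\in[0,1]$ of the signs are therefore independent, with mean $e_0>0$. Let $A_\pm=n^{-1}\sum_{i:\,\theta_i^0=\pm v_1}V_i$.

Condition on the data, and suppose that $|\hat\mu|\le M$. For at least one of the two sets $\{i:\theta_i^0=\pm v_1\}$, we have $|\ip{\theta_i^0-\hat\mu}{v_1}|\ge1$. For $i$ in that set, the two possible values of $D_i$ are bounded and differ by at least $4\sqrt\rho$. Hence $\beta_i(\hat\mu)$ has posterior variance at least $c\rho V_i$. Since $d\ge\Av(b_i-\beta_i)^2$,
\[
E[d(\hat b,\hat\mu)\mid Y]\ge c\rho\min(A_+,A_-)\ge c\rho A_+A_- .
\]
By \eqref{far}, this bound also holds if $|\hat\mu|>M$. Finally, $EA_+A_-=EA_+\,EA_-\ge c$.

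\smallskip
\emph{Step 2: Localization.} Put $a_i=b_i-1/2$ and $h^2=\Av a_i^2+|\mu|^2$. We show that
\begin{equation}\label{loc}
h^2\le C(d+\rho+n^{-1})\qquad\text{for }|\mu|\le M .
\end{equation}
Let $R^0$ and $\beta_i^0$ refer to the means $\theta_i^0$. Put $A=2+|\mu|^2$ and $\mu_k=\ip\mu{v_k}$. Since $A^2-4\mu_k^2\ge4$, the average of $\beta_i^0$ over one cycle is
\[
\frac14\sum_{k=1}^4\frac A{A^2-4\mu_k^2}\le\frac{1+|\mu|^2/4}A=\frac12-\frac{|\mu|^2}{4A}.
\]
Also $|\beta_i^0-1/2|\le|\mu|$. By \eqref{idR}, $R^0_{b,\mu}-R^0_{1/2,0}\ge ch^2-C/n$. The difference
\[
R_{b,\mu}-R^0_{b,\mu}=\Av b_i^2\big(2\chi_i\sqrt\rho\,\ip{v_1}{\theta_i^0-\mu}+\rho\big)
\]
changes by at most $C\sqrt\rho\,h$ between $(1/2,0)$ and $(b,\mu)$. Thus $d\ge ch^2-C\sqrt\rho\,h-C/n$, which gives \eqref{loc}.

\smallskip
\emph{Step 3: From risk to loss.} Define
\[
N=\Av\big(\tfrac14\xi_i-\tfrac12\ip{\ep_i}{\theta_i}\big),\qquad
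W'=\Av\big(\xi_i^2+\ip{\ep_i}{\theta_i}^4\big)+\|\hat\Sigma\|_F^2+|\bar\ep|^2+N^2 .
\]
Then $EN=0$ and $EW'\le C(\kappa_0+n^{-1})$. By \eqref{idl},
\[
\ell_{b,\mu}-R_{b,\mu}-N=\Av(a_i^2-a_i)\xi_i+\tfrac12\ip{\bar\ep}\mu+2\Av a_i^2\ip{\ep_i}{\theta_i-\mu}.
\]
If $|\mu|\le M$, then $h$ is bounded. H\"older's inequality bounds the right side in absolute value by
\[
C\big(hW'^{1/2}+h^{3/2}W'^{1/4}\big)\le\eta h^2+C_\eta W'
\]
for any $\eta>0$. If $|\mu|>M$, then \eqref{idl} and \eqref{far} give
\[
|\ell_{b,\mu}-R_{b,\mu}-N|\le C\big(W'^{1/2}+W'^{1/4}+d^{1/2}W'^{1/4}\big)\le d/2+CW' .
\]
Together with \eqref{loc}, these bounds show that for all small $\eta$ and all $(b,\mu)$,
\[
\ell_{b,\mu}-R^*-N\ge d/2-C\eta(\rho+n^{-1})-C_\eta W' .
\]
We evaluate this at $(\hat b,\hat\mu)$, take expectations, and apply Step 1. A sufficiently small fixed $\eta$ yields \eqref{goalC}. \qed

\end{document}
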